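# Annealed Maximum-Gain Working Set Selection for SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

On large data sets, much of the cost of training a support vector machine lies in computing rows of the kernel matrix. Checking a solution takes one row per support vector. We ask how many rows it takes to find one. Let $\ell$ be the number of examples and $s$ the number of support vectors. Let $m$ be the largest number of free support vectors needed by a sub-problem in which some variables are fixed at their bounds. We give a randomized working set selection rule for the 1-norm soft margin machine with any kernel satisfying $k(x,x)\le1$. With high probability it reaches duality gap $\varepsilon$ after computing $O((s+m)\log^4(\ell(1+C)/\varepsilon))$ rows. Nothing is assumed about the rank or spectrum of the kernel matrix. For hard margins, $m$ is the combinatorial dimension, and the bound known from random sampling is quadratic in $m$. For black-box kernels, we prove that our number of kernel evaluations is worst-case optimal in $\ell$ and $s+m$ up to logarithmic factors, and that $m$ cannot be omitted. The results are theoretical and assume exact arithmetic.

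**Keywords:** working set selection, support vector machines, kernel cache, query complexity, combinatorial dimension

## 1. Introduction

A solver for support vector machines (SVMs) computes rows of the kernel matrix on demand and keeps them in a cache. Glasmachers and Igel (2006) observed that working set selection for large problems should therefore aim at few kernel evaluations rather than few iterations. Their maximum-gain rule selects the most profitable step that can be assessed from cached rows, and it needs at most one new row per iteration. They proved that a hybrid version converges, but gave no bound on the total number of rows.

The natural benchmark for this total is the number of support vectors, since their rows are used to check the optimality conditions (Bottou and Lin, 2007). We show that this benchmark can be reached up to logarithmic factors, provided that sub-problems do not need many more free support vectors. Some condition of this kind is necessary. Our method keeps the principle of maximizing a gain computed from cached rows, but measures the gain in a smoothed objective.

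Section 2 describes the algorithm and states the main theorem. Section 3 proves it, and Section 4 contains the lower bounds.

### 1.1 Support Vector Machine Learning

We are given examples $(x_1,y_1),\dots,(x_\ell,y_\ell)$ in which both labels $y_i=\pm1$ occur, a constant $C>0$, and a positive semi-definite kernel $k$ with feature map $\Phi$. We assume $k(x_i,x_i)\le1$, which can be arranged by rescaling.

Put $z_i=y_i\Phi(x_i)$ and $Q_{ij}=\langle z_i,z_j\rangle$. We identify the span of the $z_i$ with $\mathbb R^n$, where $n=\operatorname{rank}Q\le\ell$, and write $Z\alpha=\sum_i\alpha_iz_i$. The training problem is

$$
\mathcal P\qquad\begin{cases}\text{maximize}& f(\alpha)=\mathbf 1^T\alpha-\frac12\|Z\alpha\|^2\\ \text{subject to}& y^T\alpha=0,\quad 0\le\alpha_i\le C\ \text{ for all } i.\end{cases}
$$

Its feasible region is $\mathcal R$ and its optimal value is $f^*$. For $B\subset\{1,\dots,\ell\}$, let $\mathcal R_B$ be the set of feasible points supported on $B$, and let $f_B$ be the maximum of $f$ on $\mathcal R_B$.

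For a weight vector $w$ and an offset $b$, define the margin violations and the loss on $B$ by

$$
u_i(w,b)=1-\langle w,z_i\rangle-y_ib,\qquad H_B(w,b)=C\sum_{i\in B}\max\{0,u_i(w,b)\}.
$$

The primal objective is $J(w,b)=\frac12\|w\|^2+H_{\{1,\dots,\ell\}}(w,b)$. Its minimum equals $f^*$ and is attained with the weight vector $w^*=Z\alpha^*$, where $\alpha^*$ is any optimal solution of $\mathcal P$. Given $\varepsilon\in(0,1]$, we seek $\alpha\in\mathcal R$ and $b$ with $J(Z\alpha,b)-f(\alpha)\le\varepsilon$. Throughout,

$$
M=2\ell(1+C)/\varepsilon\ge4,\qquad L=\ln M .
$$

All constants hidden in $O(\cdot)$ are absolute.

### 1.2 Sub-Problems and Their Support Vectors

A variable is *free* if $0<\alpha_i<C$. A *shrunk problem* arises from $\mathcal P$ by fixing some variables, possibly none, at $0$ or $C$. These are the problems produced by the shrinking heuristic of decomposition solvers (Joachims, 1999). Our bounds use two parameters.

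- $s$ is the smallest number of non-zero variables in an optimal solution of $\mathcal P$. From now on $\alpha^*$ denotes such a solution.
- $m$ is the smallest integer such that every feasible shrunk problem with non-negative optimal value has an optimal solution with at most $m$ free variables.

Thus bounded support vectors are counted only for $\mathcal P$ itself. If $C>5f^*$, then by inequality (5) below no feasible point with $f(\alpha)\ge0$ has a variable at $C$. In this hard margin regime, $m$ is the largest number of support vectors needed by a subset of the data. This number is known as the *combinatorial dimension*, and it is at least $s$.

We always have $m\le n+1$. Indeed, if an optimal solution has more than $n+1$ free variables, there is a non-zero direction supported on them that is annihilated by $Z$ and $y^T$. Along it $f$ is affine, hence constant, so we can move until another variable reaches a bound.

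However, $m$ can be far smaller than the rank. Take $k(x,x')=\min\{x,x'\}$ and distinct points of $(0,1]$ whose labels change $p$ times along the line. Then $Q$ has full rank. For every subset of the data, the hard margin decision function is constant on each run of equal labels and linear between runs. Hence $s,m\le2p$ in the hard margin regime.

### 1.3 Related Methods

The iteration bounds for rate certifying decomposition methods are polynomial in $C$ and $1/\varepsilon$ (Hush and Scovel, 2003; List and Simon, 2005). Core vector machines and stochastic methods also depend polynomially on the inverse accuracy (Tsang et al., 2005; Clarkson et al., 2012; Cotter et al., 2012). At high accuracy these bounds exceed the cost of computing all of $Q$. Low-rank methods (Fine and Scheinberg, 2001) and the dimension-adaptive cutting plane method of Gladin (2026) avoid this when the features or subgradients lie close to a subspace of small dimension.

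The closest earlier result is due to Balcázar et al. (2008), who adapt the sampling algorithm of Clarkson (1995). For hard margins this approach finds the exact solution in $O(m\log\ell)$ expected rounds. Each round tests all examples against a classifier with up to $m$ support vectors. This gives a bound of order $m^2\log\ell$ rows, which is trivial once $m\ge\sqrt\ell$. We obtain a bound linear in $m$, at the price of a polylogarithmic dependence on $C$ and $1/\varepsilon$.

Several ingredients of our method are known. It is related to the center of gravity method and its randomized and annealed relatives (Grünbaum, 1960; Bertsimas and Vempala, 2004; Kalai and Vempala, 2006). Distributions over kernel classifiers appear in Herbrich et al. (2001) and Sollich (2002), and Gilad-Bachrach et al. (2005) sample them within the span of selected examples. Louche and Ralaivola (2015) select examples by cutting planes. The main new step is Lemma 3, which turns sparsity of sub-problems into a geometric property of all nearly optimal points. It allows $s+m$ to replace the dimension in a volume argument.

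## 2. Annealed Maximum-Gain Working Set Selection

Our working set $B$ grows by one index at a time. The cache holds the diagonal of $Q$ and the rows indexed by $B$.

### 2.1 Smoothing the Problem Restricted to the Working Set

Fix a temperature $\tau>0$. Let $\nu$ be the distribution under which $w\sim N(0,\tau I)$ and, independently, $b$ is uniform on $[-2M,2M]$. The *free energy* of $B$ is

$$
F_\tau(B)=-\tau\ln\mathbb E_\nu\, e^{-H_B/\tau}.
$$

For $\alpha\in\mathcal R$ we have $\sum_i\alpha_iu_i=\mathbf 1^T\alpha-\langle w,Z\alpha\rangle$. The Gaussian moment generating function therefore gives

$$
\mathbb E_\nu\exp\Big(-\frac1\tau\sum_i\alpha_iu_i\Big)=e^{-f(\alpha)/\tau}. \tag{1}
$$

Since $H_B\ge\sum_i\alpha_iu_i$ for $\alpha\in\mathcal R_B$, it follows that

$$
F_\tau(B)\ge f_B. \tag{2}
$$

We use $F_\tau(B)$ as a smoothed substitute for $f_B$. Let $\pi$ be the distribution whose density with respect to $\nu$ is proportional to $e^{-H_B/\tau}$. It is log-concave. The *gain* of an index $i\notin B$ is

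$$
F_\tau(B\cup\{i\})-F_\tau(B)=-\tau\ln q_i,\qquad q_i=\mathbb E_\pi\, e^{-C\max\{0,u_i\}/\tau}. \tag{3}
$$

### 2.2 Computing the Gain

We need all $q_i$ up to an additive error of $0.05$. This requires no new kernel evaluations. We count exact real operations, including elementary functions and the generation of uniform and Gaussian random numbers.

Let $V$ be the span of the $z_i$ with $i\in B$. From the cached rows, Gram–Schmidt orthogonalization yields the coordinates of the projections of all $z_i$ onto $V$. Updating them costs $O(\ell|B|)$ operations per new row. The diagonal of $Q$ then gives the distances $\operatorname{dist}(z_i,V)$. Under $\pi$, the component of $w$ orthogonal to $V$ is independent of the other coordinates. It adds to $u_i$ a centered Gaussian of variance $\tau\operatorname{dist}(z_i,V)^2$.

It remains to sample $(w,b)\in V\times[-2M,2M]$ from the density proportional to $e^{-U}$, where $U=(\frac12\|w\|^2+H_B)/\tau$. We use the following consequence of the rounding and sampling algorithms of Lovász and Vempala (2007). If $U$ is convex and $\Lambda$-Lipschitz on $[-1,1]^j$, then the density proportional to $e^{-U}$ can be sampled to any fixed total variation error with $\operatorname{poly}(j,\ln(2+\Lambda))$ operations and evaluations of $U$.

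For $0<\tau\le1+C$ put

$$
\lambda=\ln(M^2/\tau)\ge L .
$$

Our function satisfies $U\ge\|w\|^2/(2\tau)$ everywhere and $U\le e^{O(\lambda)}$ for $\|w\|\le1$. Restricting $w$ to a cube of side $e^{O(\lambda)}$ thus removes probability at most $0.005$. After rescaling the domain, $\Lambda=e^{O(\lambda)}$. So a sample with total variation error $0.01$ costs $\operatorname{poly}(|B|,\lambda)$ operations.

Fix $\delta\in(0,1)$. In iteration $t$ we estimate each $q_i$ by an average $\hat q_i$ over $\lceil400\ln(4\ell t^2/\delta)\rceil$ independent samples. The integrand in (3) lies in $[0,1]$, so Hoeffding's inequality gives

$$
\Pr(|\hat q_i-q_i|>0.05)\le\delta/(2\ell t^2).
$$

Hence, with probability at least $1-\delta$, all estimates in all iterations are accurate to $0.05$.

### 2.3 The Algorithm

The *annealed maximum-gain* (AMG) algorithm adds the index of largest estimated gain as long as this gain is a fixed fraction of $\tau$. Otherwise it tests for optimality and lowers the temperature.

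**Annealed Maximum-Gain Working Set Selection**

```
1  B ← ∅,  τ ← 1 + C,  compute the diagonal of Q
2  repeat
3      compute the estimates q̂_i for all i ∉ B
4      if q̂_i ≤ 0.85 for some i ∉ B then
5          add an index with smallest q̂_i to B and cache its row
6      else
7          find α ∈ R_B with f(α) ≥ f_B − τ, and b minimizing J(Zα, ·)
8          if J(Zα, b) − f(α) ≤ ε then return (α, b)
9          τ ← τ/2
```

Lines 7 and 8 use only cached rows. The point $\alpha$ can be found with $\operatorname{poly}(|B|,\lambda)$ operations by the ellipsoid method, and $b$ by sorting the breakpoints of $J(Z\alpha,\cdot)$. The algorithm needs to know neither $s$ nor $m$.

**Theorem 1** *Consider problem $\mathcal P$ with $k(x_i,x_i)\le1$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Any pair returned by AMG has duality gap at most $\varepsilon$. With probability at least $1-\delta$, AMG stops after computing the diagonal and at most*

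$$
\kappa=c\,(s+m)\,L^3\ln\ell
$$

*rows of $Q$, where $c$ is an absolute constant. It then has used $O(\ell\kappa)$ kernel evaluations, a cache of at most $\kappa$ rows, and $O\big((\ell\kappa^2+\operatorname{poly}(\kappa))\ln(\ell\kappa/\delta)\big)$ further real operations.*

## 3. Convergence of the Algorithm

We first show that the temperature is lowered only when the free energy is almost $f^*$ or larger. Next we bound the Gaussian width of the set of nearly optimal points. From this we derive an upper bound on the free energy. Together these bounds limit the number of steps at each temperature.

### 3.1 Prerequisites

Write $\Delta(\alpha)=f^*-f(\alpha)$ and $\Delta_B=f^*-f_B$. If $\beta$ maximizes $f$ over a convex subset of $\mathcal R$ containing $\alpha$, then

$$
f(\beta)-f(\alpha)=\mu+\tfrac12\|Z\alpha-Z\beta\|^2,\qquad \mu=\langle\nabla f(\beta),\beta-\alpha\rangle\ge0. \tag{4}
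$$

In particular, $\|Z\alpha-w^*\|^2\le2\Delta(\alpha)$ for all $\alpha\in\mathcal R$, and $\|w^*\|^2\le2f^*$. Also $f^*\le\|\alpha^*\|_1\le Cs$. If $r\ge f^*$ and $\Delta(\alpha)\le r$, we obtain

$$
\|Z\alpha\|^2\le8r,\qquad\|\alpha\|_1=f(\alpha)+\tfrac12\|Z\alpha\|^2\le5r. \tag{5}
$$

Taking $r=f^*$ shows that a feasible point with $f(\alpha)\ge0$ has at most $5s$ variables at $C$. So every shrunk problem with non-negative optimal value has an optimal solution with at most $5s+m$ non-zero variables. We call this a *sparse solution*.

The letter $g$ denotes a standard Gaussian vector. For a closed convex cone $K$, let $\Pi_K$ be the projection onto $K$ and let $K^\circ$ be the polar cone. Recall that

$$
\|\Pi_Kx\|=\operatorname{dist}(x,K^\circ)=\max\{\langle x,\zeta\rangle:\zeta\in K,\ \|\zeta\|\le1\}.
$$

We use three known facts.

- **(F1)** Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007).
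- **(F2)** For a polyhedral cone $K$, the law of $\|\Pi_Kg\|^2$ is a mixture of the laws $\chi^2_0,\chi^2_1,\chi^2_2,\dots$ (see McCoy and Tropp, 2014).
- **(F3)** A $\Lambda$-Lipschitz function of $g$ has variance at most $\Lambda^2$ (the Gaussian Poincaré inequality).

**Lemma 2** *If $q_i\ge0.8$ for all $i\notin B$, then $f^*\le F_\tau(B)+\tau s$.*

**Proof** Suppose that $\mathbb E_\pi u_i\ge\tau/C$ for some $i\notin B$. By (F1), the event $u_i\ge\tau/C$ has probability at least $1/e$ under $\pi$. Then $q_i\le1-e^{-1}(1-e^{-1})<0.8$, a contradiction. Hence $\mathbb E_\pi u_i<\tau/C$ for all $i\notin B$, and

$$
\mathbb E_\pi\Big[H_B-\sum_i\alpha_i^*u_i\Big]\ge-\sum_{i\notin B}\alpha^*_i\,\mathbb E_\pi u_i\ge-\tau s .
$$

Now (1) and Jensen's inequality give

$$
e^{-f^*/\tau}=e^{-F_\tau(B)/\tau}\,\mathbb E_\pi\exp\Big(\frac1\tau\Big[H_B-\sum_i\alpha_i^*u_i\Big]\Big)\ge e^{-F_\tau(B)/\tau-s}.\qquad\blacksquare
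$$

### 3.2 The Geometry of Nearly Optimal Points

A nearly optimal point need not be sparse. The next lemma shows that its error is nevertheless a sum of sparse vectors with little cancellation. The construction follows the usual proof of Carathéodory's theorem, with solutions of shrunk problems in place of vertices.

**Lemma 3** *Let $0<\tau\le1+C$, $r\ge\tau$, and $\alpha\in\mathcal R$ with $\Delta(\alpha)\le r$. Then $Z\alpha-w^*$ is a finite sum of vectors, each in the span of at most $6s+m$ of the $z_i$, whose norms add up to $O(\sqrt{r\lambda})$.*

**Proof** Put $r_1=\max\{r,f^*\}$ and $t_1=\frac12\ln(r_1/r)$. Then $t_1\le\lambda$ and $e^{-t_1}\sqrt{r_1}=\sqrt r$. We proceed in two stages. The first is empty if $t_1=0$.

*First stage.* We construct a path $\gamma(t)\in\mathcal R$ for $0\le t\le t_1$, starting at $\gamma(0)=\alpha$. Consider the shrunk problem that fixes all variables of the current point $\gamma$ that are at a bound. Let $\beta$ be a sparse solution of it. Move according to

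$$
\gamma'=\gamma-\beta
$$

until a further variable reaches a bound, then choose a new $\beta$ and continue. Fixed variables stay fixed and $y^T\gamma=0$ is preserved. So $\beta(t)$ is piecewise constant with at most $\ell+1$ pieces.

Apply (4) to $\beta$ and $\gamma$. On each piece,

$$
\frac{d}{dt}\Delta(\gamma)=-\langle\nabla f(\gamma),\gamma-\beta\rangle=\mu+\|Z\gamma-Z\beta\|^2\le2\big(\Delta(\gamma)-\Delta(\beta)\big).
$$

Multiplying by $e^{-2t}$ and integrating gives

$$
e^{-2t}\Delta(\gamma(t))+2\int_0^te^{-2t'}\Delta(\beta(t'))\,dt'\le r. \tag{6}
$$

For $t<t_1$ this implies $\Delta(\gamma(t))\le f^*$. Thus each shrunk problem we meet has non-negative optimal value, and by induction over the pieces the required sparse solutions exist.

Put $\gamma_1=\gamma(t_1)$. By (6), $\Delta(\gamma_1)\le r_1$. Since $(e^{-t}\gamma)'=-e^{-t}\beta$, we have

$$
Z\alpha-w^*=\int_0^{t_1}e^{-t}\big(Z\beta(t)-w^*\big)\,dt\;-\;e^{-t_1}w^*\;+\;e^{-t_1}Z\gamma_1. \tag{7}
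$$

The integral is a finite sum of vectors of the required kind. By the Cauchy–Schwarz inequality, (4), and (6), their norms add up to

$$
\int_0^{t_1}e^{-t}\|Z\beta-w^*\|\,dt\le\Big(t_1\int_0^{t_1}2e^{-2t}\Delta(\beta)\,dt\Big)^{1/2}\le\sqrt{t_1r}.
$$

The second term of (7) involves $s$ of the $z_i$ and has norm at most $\sqrt{2r}$. It remains to decompose $Z\gamma_1$ with total norm $O(\sqrt{r_1\lambda})$.

*Second stage.* Start a new path at $\eta(0)=\gamma_1$. While $\eta\ne0$, let $\beta$ be a sparse solution of the shrunk problem that fixes only the zero variables of $\eta$. It exists because $0$ is feasible for this problem. Move according to

$$
\eta'=-\beta
$$

until a further variable vanishes, then choose a new $\beta$. The path stays in $\mathcal R$.

The support of a non-zero $\eta\in\mathcal R$ contains both labels. Putting weight $a=\min\{C,1/2\}$ on one example of each label shows that $\|\beta\|_1\ge f(\beta)\ge2a-2a^2\ge a$. So the path reaches $0$ after at most $\ell$ pieces, at a time $t_2\le C\ell/a\le M$, and

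$$
Z\gamma_1=\int_0^{t_2}Z\beta(t)\,dt .
$$

Both $0$ and $\eta$ are feasible for the problem solved by $\beta$. The inequality $\mu\ge0$ in (4), applied to these two points, reads

$$
\|Z\beta\|^2\le\|\beta\|_1,\qquad\|\eta\|_1-\langle Z\beta,Z\eta\rangle\le\|\beta\|_1-\|Z\beta\|^2. \tag{8}
$$

Consider the potential $\Psi=\frac12\|Z\eta\|^2+\|\eta\|_1$. By (5), $\Psi(0)\le9r_1$. By (8),

$$
-\Psi'=\langle Z\beta,Z\eta\rangle+\|\beta\|_1\ge\|\eta\|_1+\|Z\beta\|^2 .
$$

All vectors $\beta$ are non-negative, so $\|\eta(t)\|_1=\int_t^{t_2}\|\beta(t')\|_1\,dt'$. Therefore

$$
\int_0^{t_2}\|\eta\|_1\,dt=\int_0^{t_2}t\,\|\beta\|_1\,dt\ge\int_0^{t_2}t\,\|Z\beta\|^2\,dt .
$$

Integrating the inequality for $\Psi'$ now gives $\int_0^{t_2}(1+t)\|Z\beta\|^2\,dt\le9r_1$. By the Cauchy–Schwarz inequality,

$$
\int_0^{t_2}\|Z\beta\|\,dt\le\sqrt{9r_1\ln(1+M)}=O(\sqrt{r_1\lambda}).\qquad\blacksquare
$$

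We measure the set of nearly optimal points by its Gaussian width, as is common for constrained least squares (see Chatterjee, 2014). Define

$$
W(r)=\mathbb E\max_{\alpha\in\mathcal R,\ \Delta(\alpha)\le r}\langle g,Z\alpha-w^*\rangle,\qquad D(\tau)=\sup_{r\ge\tau}\frac{W(r)^2}{r}.
$$

From $\|Z\alpha-w^*\|\le\sqrt{2r}$ we get the trivial bound $D(\tau)\le2\ell$.

**Corollary 4** *For $0<\tau\le1+C$ we have $D(\tau)=O((s+m)\lambda\ln\ell)$.*

**Proof** Let $h=\min\{\ell,6s+m\}$. Let $X$ be the largest norm of a projection of $g$ onto the span of $h$ of the $z_i$. There are at most $\ell^h$ such spans, and $\mathbb E\exp(\chi_h^2/4)=2^{h/2}$. By Jensen's inequality,

$$
\mathbb EX^2\le4\ln(\ell^h2^{h/2})\le6h\ln\ell .
$$

For $r\ge\tau$, Lemma 3 gives $W(r)\le O(\sqrt{r\lambda})\,\mathbb EX$. ∎

### 3.3 An Upper Bound on the Free Energy

To bound the free energy from above, we must show that classifiers with small loss are not too unlikely. We reduce this to a statement about cones.

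**Lemma 5** *Let $K$ be a polyhedral cone with $\mathbb E\|\Pi_Kg\|^2\le d$, where $d\ge1$. Suppose that $K^\circ$ contains the ball of radius $\theta\in(0,1]$ around a unit vector $a$. Then*

$$
\Pr(g\in K^\circ)\ge\exp\big(-O(d\ln(2d/\theta))\big).
$$

**Proof** Let $h=\lceil2d\rceil$ and $S=\{x:\operatorname{dist}(x,K^\circ)\le\theta\}$. In the mixture (F2), the mean number of degrees of freedom is at most $d$. So the components with at most $h$ degrees of freedom have total weight at least $1/2$. A standard normal variable lies in $[-x,x]$ with probability at least $x/3$ for $0\le x\le1$. Hence

$$
\Pr(g\in S)\ge\tfrac12\Pr(\chi^2_h\le\theta^2)\ge\tfrac12\Big(\frac{\theta}{3\sqrt h}\Big)^h .
$$

Since $K^\circ$ is a convex cone containing the given ball, $S+a\subset K^\circ$. A shift of the Gaussian density and the Cauchy–Schwarz inequality yield

$$
\Pr(g\in S)=\mathbb E\big[1_{S+a}(g)\,e^{\langle a,g\rangle-1/2}\big]\le\sqrt{e\Pr(g\in K^\circ)}.
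$$

The two estimates together prove the claim. ∎

**Lemma 6** *There is an absolute constant $c_1$ such that, with $T(\tau)=c_1(D(\tau)+\lambda)\lambda$,*

$$
F_\tau(B)\le f_B+\tfrac14\Delta_B+\tau T(\tau)
$$

*for every working set $B$ and every $0<\tau\le1+C$.*

**Proof** Write $D=D(\tau)$. Let $\beta$ maximize $f$ on $\mathcal R_B$ and put $w_B=Z\beta$. For $\alpha\in\mathcal R_B$ define

$$
p_\alpha=w_B-Z\alpha,\qquad\mu_\alpha=\langle\nabla f(\beta),\beta-\alpha\rangle\ge0 .
$$

By (4), $f_B-f(\alpha)=\mu_\alpha+\frac12\|p_\alpha\|^2$. Let $\rho\ge\max\{\tau,\Delta_B/4\}$ be a number to be fixed below. Let $K\subset\mathbb R^{n+1}$ consist of the non-negative multiples of the vectors

$$
\zeta_\alpha=\Big(p_\alpha,\ \frac{\mu_\alpha+\rho}{\sqrt\rho}\Big),\qquad\alpha\in\mathcal R_B .
$$

The map $\alpha\mapsto\zeta_\alpha$ is affine, so $K$ is a polyhedral cone. Moreover,

$$
\|\zeta_\alpha\|^2\ge\|p_\alpha\|^2+2\mu_\alpha+\rho=2(f_B-f(\alpha))+\rho. \tag{9}
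$$

We check the two hypotheses of Lemma 5, writing $(g,g_0)$ for a standard Gaussian vector in $\mathbb R^n\times\mathbb R$.

*The projection onto $K$.* We have $f_B-f(\alpha)\le C\ell+(C\ell)^2/2\le M^2$. For $0\le j\le j_0=\lceil\log_2(M^2/\tau)\rceil$ put

$$
Y_j=(2^j\rho)^{-1/2}\max\big\{\langle g,p_\alpha\rangle:\alpha\in\mathcal R_B,\ f_B-f(\alpha)\le2^j\rho\big\}\ge0 .
$$

Every $\alpha\in\mathcal R_B$ occurs in one of these maxima. For the smallest such $j$, (9) gives $\|\zeta_\alpha\|^2\ge2^j\rho$. Hence

$$
\|\Pi_K(g,g_0)\|\le|g_0|+\max_jY_j .
$$

The points in the definition of $Y_j$ satisfy $\Delta(\alpha)\le2^j\rho+\Delta_B\le5\cdot2^j\rho$. Gaussian width is invariant under translation and reflection, so $\mathbb EY_j\le\sqrt{5D}$. These points also satisfy $\|p_\alpha\|^2\le2\cdot2^j\rho$. Thus $Y_j$ is $\sqrt2$-Lipschitz in $g$, and its variance is at most $2$ by (F3). From $\max_jY_j^2\le10D+2\sum_j(Y_j-\mathbb EY_j)^2$ we conclude

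$$
\mathbb E\|\Pi_K(g,g_0)\|^2\le2+20D+8(j_0+1)=O(D+\lambda).
$$

*A ball in $K^\circ$.* The last coordinate of $\zeta_\alpha$ is at least $\sqrt\tau$, while $\|p_\alpha\|\le C\ell$. So the last coordinate is at least $\theta\|\zeta_\alpha\|$, where $\theta=(1+C\ell/\sqrt\tau)^{-1}$. Therefore $K^\circ$ contains the ball of radius $\theta$ around $(0,-1)$.

Since $\ln(1/\theta)=O(\lambda)$ and $D\le2\ell\le M$, Lemma 5 gives

$$
\Pr\big((g,g_0)\in K^\circ\big)\ge e^{-A},\qquad A=c_2(D+\lambda)\lambda,
$$

with an absolute constant $c_2$. The number $A$ does not depend on $\rho$, so we may now fix

$$
\rho=\tfrac14\Delta_B+(2A+2)\tau .
$$

*A set of good weight vectors.* Let $\mathcal E$ be the event that

$$
(g,g_0)\in K^\circ,\qquad\|(g,g_0)\|^2\le4(n+1),\qquad g_0\ge-\sqrt{2A+2}.
$$

The length and direction of a Gaussian vector are independent. Markov's inequality and the Gaussian tail bound thus give

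$$
\Pr(\mathcal E)\ge\tfrac34e^{-A}-e^{-A-1}\ge\tfrac13e^{-A}.
$$

On $\mathcal E$, every $\alpha\in\mathcal R_B$ satisfies

$$
\sqrt\tau\langle g,p_\alpha\rangle\le-g_0\sqrt{\tau/\rho}\,(\mu_\alpha+\rho)\le\mu_\alpha+\rho .
$$

Put $w=w_B+\sqrt\tau g$ and $\omega=\frac12\|w_B\|^2+\sqrt\tau\langle g,w_B\rangle$. Linear programming duality shows that on $\mathcal E$

$$
\begin{aligned}
\min_{b\in\mathbb R}H_B(w,b)&=\max_{\alpha\in\mathcal R_B}\big(\mathbf 1^T\alpha-\langle w,Z\alpha\rangle\big)\\
&=f_B-\omega+\max_{\alpha\in\mathcal R_B}\big(\sqrt\tau\langle g,p_\alpha\rangle-\mu_\alpha\big)\le f_B-\omega+\rho .
\end{aligned}\tag{10}
$$

*The offset.* On $\mathcal E$ we have $\|w\|\le C\ell+2\sqrt{\tau(n+1)}\le3M/2$. The minimum over $b$ is attained at a breakpoint, or at $0$ if $B$ is empty. Hence some minimizer has absolute value at most $1+3M/2$. The interval of radius $\tau/M$ around it lies in $[-2M,2M]$ and has probability $\tau/(2M^2)=e^{-\lambda}/2$ under $\nu$. Since $H_B$ is $C\ell$-Lipschitz in $b$, it exceeds its minimum by at most $\tau$ on this interval.

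Finally, the density of $N(0,\tau I)$ with respect to $N(w_B,\tau I)$ at $w$ is $e^{-\omega/\tau}$. This cancels the term $\omega$ in (10), and we obtain

$$
\mathbb E_\nu e^{-H_B/\tau}\ge\tfrac13e^{-A}\cdot\tfrac12e^{-\lambda}\cdot e^{-(f_B+\rho+\tau)/\tau}.
$$

Taking logarithms gives $F_\tau(B)\le f_B+\frac14\Delta_B+\tau(3A+\lambda+3+\ln6)$. ∎

### 3.4 Convergence of the AMG Algorithm

**Proof of Theorem 1** The first assertion is the test in line 8. For the rest, assume that all estimates are accurate to $0.05$, which holds with probability at least $1-\delta$.

Call the iterations with a common temperature a *phase*. Each phase is finite because $B$ only grows. At its end, $q_i\ge0.8$ for all $i\notin B$. Lemmas 2 and 6 then give $\Delta_B\le\frac14\Delta_B+\tau(s+T(\tau))$, that is,

$$
\Delta_B\le\tfrac43\tau\big(s+T(\tau)\big). \tag{11}
$$

*Rows per phase.* The function $T$ is non-increasing. By (11) for the preceding phase, the phase with temperature $\tau$ starts with $\Delta_B\le\frac83\tau(s+T(\tau))$. This also holds for the first phase, where $\Delta_B=f^*\le Cs\le\tau s$. By (2), the free energy at the start of the phase is at least

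$$
f^*-\tfrac83\tau\big(s+T(\tau)\big).
$$

By Lemma 6 it never exceeds $f^*+\tau T(\tau)$. Each added index has $q_i\le0.9$, so by (3) it raises the free energy by more than $\tau/10$. The phase therefore computes at most $40(s+T(\tau))$ rows.

*Number of phases.* We have $s\le\ell$, $D(\tau)\le2\ell$, and $\lambda^2=O(M/\sqrt\tau)$. By (11), the point found in line 7 satisfies

$$
\Delta(\alpha)\le\Delta_B+\tau=O(\tau\ell\lambda^2)=O(M^2\sqrt\tau).
$$

The function $w\mapsto\min_bJ(w,b)$ is $M$-Lipschitz on the ball $\|w\|\le C\ell$ and equals $f^*$ at $w^*$. So the duality gap in line 8 is at most $\Delta(\alpha)+M\sqrt{2\Delta(\alpha)}$. Since $\varepsilon\ge1/M$, the test succeeds once $\Delta(\alpha)\le M^{-4}/8$. This holds as soon as $\tau$ is below a suitable constant multiple of $M^{-12}$. Hence there are $O(L)$ phases, and $\lambda=O(L)$ in all of them.

If $\tau_{\min}$ is the last temperature, the total number of rows is

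$$
O\big(sL+(D(\tau_{\min})+L)L^2\big). \tag{12}
$$

By Corollary 4 this is $O((s+m)L^3\ln\ell)$. There are $O(\kappa)$ iterations, so the operation count follows from Sections 2.2 and 2.3. ∎

### 3.5 A Bound Without Sub-Problems

The parameter $m$ is a maximum over many sub-problems. It can be replaced by an average over perturbations of $\mathcal P$. For $\sigma>0$, consider the smallest number of free variables among the maximizers of $f(\alpha)+\sigma\langle g,Z\alpha\rangle$ on $\mathcal R$. Let $\tilde m$ be the supremum over $\sigma$ of the expectation of this number.

**Corollary 7** *Theorem 1 remains true, for the same algorithm, with $\tilde m$ in place of $m$.*

**Proof** By (12) it suffices to show $W(r)^2\le2\tilde mr$. We use the degrees of freedom argument of Meyer and Woodroofe (2000).

Let $\Gamma(x)=\max_{\alpha\in\mathcal R}(f(\alpha)+\langle x,Z\alpha\rangle)$. Identity (4) also holds for the perturbed objective. It shows that all maximizers have the same image $w(x)=Z\alpha$, so $\nabla\Gamma=w$. Adding its instances for $x$ and $x'$ gives $\|w(x)-w(x')\|^2\le\langle x-x',w(x)-w(x')\rangle$. Hence $w$ is 1-Lipschitz.

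For a face $S$ of $\mathcal R$, consider the closed set of all $x$ for which $S$ contains a maximizer. This set is mapped by $w$ into an affine space of dimension at most $\dim S$. At almost every point of the set, the Jacobian of $w$ therefore has rank at most $\dim S$, and so $\operatorname{div}w\le\dim S$. A point with $j$ free variables lies in a face of dimension at most $j$. Gaussian integration by parts now gives

$$
\frac d{d\sigma}\mathbb E\,\Gamma(\sigma g)=\mathbb E\langle g,w(\sigma g)\rangle=\sigma\,\mathbb E(\operatorname{div}w)(\sigma g)\le\sigma\tilde m .
$$

Thus $f^*-r+\sigma W(r)\le\mathbb E\,\Gamma(\sigma g)\le f^*+\tilde m\sigma^2/2$. Optimizing over $\sigma$ proves the claim. ∎

## 4. Lower Bounds

We now consider arbitrary randomized algorithms that know the labels and learn about the kernel only by querying entries of $Q$. An algorithm *solves* a family of problems with $N$ queries if, on every member, it makes at most $N$ queries and returns a feasible $\alpha$ with $\Delta(\alpha)\le\varepsilon$ with probability at least $2/3$.

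The first construction below uses copies of orthogonal vectors, as do the lower bounds of Cesa-Bianchi et al. (2015) and Fernández et al. (2019).

**Theorem 8** *Let $C=2$ and $\varepsilon=1/(32\ell^2)$.*

*(i) For every integer $2\le h\le\ell/8-3$ there is a family of problems with $s,m\le h+3$ whose solution requires $N\ge h(\ell-1)/20$ queries.*

*(ii) For $\ell\ge3$ there is a family of problems with $s=3$ whose solution requires $N\ge\frac23\binom{\ell-1}2-3$ queries.*

Here $L=O(\ln\ell)$. Part (i) thus shows that Theorem 1 is optimal up to a factor $O(\ln^4\ell)$ on these problems. Part (ii) shows that it becomes false, for every algorithm, if $s+m$ is replaced by $s$.

**Proof** Let $\varphi_0,\varphi_1,\dots$ be orthonormal. In both families, example $\ell$ is negative and has feature vector $\varphi_0$. The other $p=\ell-1$ examples are positive. For feasible $\alpha$, their coefficients add up to $a=\alpha_\ell\le2$. We bound the success probability on a random problem, so we may fix the random choices of the algorithm.

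*(i)* Each positive example has a color $j\in\{1,\dots,h+1\}$ and feature vector $\varphi_j$. Then $n\le h+2$, so $m\le h+3$. If $a_j$ is the total coefficient of color $j$, then

$$
f(\alpha)=2a-\tfrac12a^2-\tfrac12\sum_ja_j^2 .
$$

If $h'$ colors occur, the optimum has $a_j=2/(h'+1)$ for each of them. One example per color suffices, so $s\le h+2$. By (4), an $\varepsilon$-optimal point gives each occurring color a total coefficient of at least $2/(h+2)-\sqrt{2\varepsilon}\ge1/(h+2)$.

First draw all colors independently and uniformly from $\{1,\dots,h\}$ and run the algorithm. Only queries about two distinct positive examples carry information. Call such a query a *match* if the colors agree, and call an example *exposed* if it takes part in a match.

At most $4N/h$ examples take part in more than $h/2$ queries. Now consider a query involving an example that has taken part in fewer than $h/2$ earlier queries, none of them a match. Given the earlier answers and all other colors, its color is uniform on more than $h/2$ values. The query is therefore a match with probability at most $2/h$. Each query involves two examples, so the expected number of exposed examples is at most $4N/h+4N/h=8N/h$.

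Next give a uniformly random positive example $i$ the new color $h+1$. If $i$ was not exposed, no answer changes, and the algorithm returns the same point as before. This point is correct only if it is feasible and $\alpha_i\ge1/(h+2)$. A feasible point has at most $2(h+2)\le p/4$ such positive examples. The success probability is thus at most $8N/(hp)+1/4$. For this to reach $2/3$ we need $N\ge hp/20$.

*(ii)* Give the positive examples the feature vectors $\varphi_1,\dots,\varphi_p$. Choose a pair $i<j$ uniformly at random and replace $\varphi_j$ by $-\varphi_i$. Then

$$
f(\alpha)=2-\tfrac12(2-a)^2-\tfrac12(\alpha_i-\alpha_j)^2-\tfrac12\sum_{t\ne i,j,\ell}\alpha_t^2 .
$$

The unique optimum has $\alpha_i=\alpha_j=1$ and $a=2$, so $s=3$. At an $\varepsilon$-optimal point, each of $2-a$, $|\alpha_i-\alpha_j|$, and $\sum_{t\ne i,j,\ell}\alpha_t$ is at most $1/4$. Hence $\alpha_i,\alpha_j\ge5/8$. A feasible point has at most three positive examples with coefficients this large, so it is correct for at most three pairs.

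Until it queries the hidden pair, the algorithm receives the same answers as for orthonormal features. Along this fixed sequence of answers it queries at most $N$ pairs. Its success probability is therefore at most $(N+3)/\binom p2$. ∎

## 5. Conclusion

Maximizing a gain computed from cached rows leads to a nearly optimal number of kernel evaluations when the gain is measured in the free energy. For $C$ and $1/\varepsilon$ polynomial in $\ell$, the worst-case number of black-box kernel evaluations needed to train an SVM is $\ell(s+m)$, up to logarithmic factors. A cache of $s+m$ rows, again up to logarithmic factors, is enough to compute no row twice. Whenever $m$ or $\tilde m$ is $O(s)$, finding a solution takes almost as few rows as the usual check of its optimality.

We do not claim that AMG is practical in its present form. Log-concave sampling is expensive, the logarithmic factors are large for common data sets, and we have run no experiments. It remains open whether a cheaper gain estimate gives the same guarantee, and how many kernel evaluations are needed when the cache holds far fewer than $s+m$ rows.
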